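# The Threshold for Eigenvector Rounding in Convex Relaxations of Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex relaxations of Sparse PCA return a matrix, and the usual estimator is its leading eigenvector. Known lower bounds show that this matrix is far from the planted one. As Ma and Wigderson point out, that does not show that the eigenvector is bad. We study the eigenvector when $p/n\to\gamma$, the spike has strength $\lambda$, and the sparsity is $k\gg\sqrt n$.

For the standard semidefinite relaxation, we prove that the eigenvector is asymptotically orthogonal to the spike for every $\lambda\le\sqrt\gamma$. The same holds for the degree-4 Sum-of-Squares program of Ma and Wigderson, once it is given an arbitrarily small feasibility tolerance.

The constant $\sqrt\gamma$ is optimal for the semidefinite relaxation. If $\sqrt\gamma<\lambda<\gamma+2\sqrt\gamma$ and $n^{5/7+\varepsilon}\le k\ll n/\log n$, the optimizer is at distance $1-o(1)$ from the planted matrix, and yet its leading eigenvector has constant correlation with the spike. For larger $k$ we find the same threshold at every fixed degree of the moment hierarchy that omits the constraint $x_i^3=x_i$.

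## 1 Introduction

We first explain why an integrality gap is not yet a lower bound for an estimator. We then review what is known for Sparse PCA and describe our results.

### 1.1 Integrality gaps vs. failure of estimators

A lower bound for a convex relaxation usually exhibits a spurious feasible point with a large objective value. This shows that the relaxation cannot certify the absence of a signal. With more work, it shows that on data with a planted unit vector $v\in\mathbb R^p$, the optimizer $N$ is far from $vv^T$.

In practice one reports the leading eigenvector of $N$, and a tiny part of $N$ can determine that vector. For example, $\epsilon vv^T+(1-\epsilon)I/p$ is far from $vv^T$, but its leading eigenvector is $v$. To rule this out, one must understand the optimizer at the scale of its largest eigenvalue. That scale is not known in advance, and it may be much smaller than the error in any available estimate of the optimal value.

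### 1.2 Sparse PCA and its relaxations

In the spiked covariance model we see $n$ samples with covariance $I+\lambda vv^T$, where $v$ is $k$-sparse. Suppose $p/n\to\gamma$. Ordinary PCA correlates with $v$ exactly when $\lambda>\sqrt\gamma$ [BBP05, BGN11]. Exhaustive search works for every fixed $\lambda>0$ when $k\ll n/\log n$.

The semidefinite relaxation (SDP), with eigenvector rounding, is due to d'Aspremont, El Ghaoui, Jordan and Lanckriet [dEJL07]. It succeeds when $k$ is at most a small multiple of $\sqrt n$ [dKNS20]. Amini and Wainwright [AW09] showed that it would reach the information limit if its solution had rank one.

Krauthgamer, Nadler and Vilenchik [KNV15] proved that for large $\gamma$, $\lambda\le\sqrt\gamma$ and $\sqrt n\ll k\ll n$, the solution is far from $vv^T$. For its leading eigenvector $\hat v$ they obtained
$$\langle\hat v,v\rangle^2\le \frac{23(1+\sqrt\lambda)/\sqrt\gamma+o(1)}{\|N\|}.$$
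This is informative only if $\|N\|$ stays bounded away from zero, which was not proved.

Ma and Wigderson [MW15] proved an integrality gap for a degree-4 Sum-of-Squares (SoS) relaxation when $k\ge\sqrt n\,\mathrm{polylog}\,p$. Their estimation theorem gives $\|N-vv^T\|\ge1/5$ for $\lambda\le p/2n$. They note that this does not settle the behavior of the leading eigenvector. They also leave open tests with higher thresholds, and propose the formulation without $x_i^3=x_i$ for further study.

Later SoS lower bounds reach much higher degree [HKP+17, PR20], but they concern the optimal value on pure noise. Reductions from Planted Clique [BR13, BB19] cover all efficient algorithms, but they are conditional. We know of no earlier unconditional proof that eigenvector rounding fails in this regime, even for the SDP.

### 1.3 Our contribution

We prove that eigenvector rounding of the SDP fails whenever $k/\sqrt n\to\infty$ and $\lambda\le\sqrt\gamma$ (Theorem 3.1). There is no logarithmic loss, and the noise may be any subgaussian law. Theorem 3.2 gives versions for higher degree.

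Theorem 3.3 shows how far such bounds can go. Above $\sqrt\gamma$ the eigenvector can succeed although the optimizer is far from $vv^T$. For $\gamma>4$ this happens inside the parameter range of the estimation theorem of [MW15]. So a distance bound of that kind cannot by itself imply that rounding fails.

Our main lower bound never estimates the optimal value finely. It takes the exact Lagrange multiplier of the program run on the noise alone. We show that this multiplier absorbs the spike, up to a small error *of rank one*. Such an error costs only a small multiple of $\|N\|$, whatever $\|N\|$ is.

We do not settle the program of [MW15] with its cubic constraint and zero tolerance.

**Organization:** Section 2 defines the problem and Section 3 states the results. Section 4 designs the certificate and the moments, and Section 5 derives the theorems from them. Sections 6 and 7 prove the lemmas of Section 4. Section 8 collects the tools we use, and Section 9 lists open problems.

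## 2 Formal description of the model and problem

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a vector, matrix or tensor, $\|\cdot\|_1$ is the sum of the absolute values of the entries.

Throughout, $n\to\infty$, $p/n\to\gamma\in(0,\infty)$, and $\lambda\ge0$ is fixed. "With high probability" (w.h.p.) means with probability tending to one, and limits of random quantities are in probability. We put
$$b=(1+\sqrt\gamma)^2,\qquad b_n=(1+\sqrt{p/n})^2,\qquad \rho=k/p,\qquad \mathcal D=\{N\succeq0:\operatorname{tr}N=1\}.$$

### 2.1 The spiked model

The data are $X=\Xi+\sqrt\lambda\,vg^T\in\mathbb R^{p\times n}$, with $\Xi,g,v$ independent. The entries of $\Xi$ are i.i.d. from a fixed subgaussian law with mean 0 and variance 1, and likewise for $g$. In the *Gaussian model* both laws are Gaussian.

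The spike $v$ is uniform among the unit vectors with entries in $\{0,\pm1/\sqrt k\}$. Our relaxations are invariant under signed permutations. So for symmetric noise, such as Gaussian or Bernoulli, the results also hold for each fixed $v$.

Let $\hat\Sigma=XX^T/n$, $\hat\Sigma_0=\Xi\Xi^T/n$ and $h=\Xi g/n$. Then
$$\hat\Sigma-\hat\Sigma_0=\sqrt\lambda\,(vh^T+hv^T)+\lambda\tfrac{\|g\|^2}{n}\,vv^T. \tag{2.1}$$

### 2.2 The relaxations

For even $D$, a *degree-$D$ pseudo-moment on the sphere* is a linear functional $M$ on polynomials of degree at most $D$ in $x\in\mathbb R^p$. It satisfies $M(1)=1$, $M(f^2)\ge0$ and $M((\|x\|^2-k)f)=0$ whenever the degrees allow. Its normalized second moment is $N=M(xx^T)/k\in\mathcal D$. Consider the constraints
$$\|M(x^{\otimes d})\|_1\le k^d\quad\text{for all even }d\le D, \tag{L}$$
$$M(x_i^3x_j)=M(x_ix_j)\quad\text{for all }i,j. \tag{C}$$

Let $\mathcal L_D$ be the set of matrices $N$ that arise under (L). Then $\mathcal L_2=\{N\in\mathcal D:\|N\|_1\le k\}$ is the standard SDP.

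Let $\mathcal S_4\subseteq\mathcal L_4$ be the set that arises at degree 4 under (L) and (C). This is the feasible set of Algorithm 1 of [MW15], and $\mathcal L_4$ is that program without the cubic constraint.

For a relaxation $\mathcal K\subseteq\mathcal D$ and a *tolerance* $\sigma>0$, let
$$\mathcal K^\sigma=\{N\in\mathcal D:\ \|N-N'\|\le\sigma/p\text{ for some }N'\in\mathcal K\}.$$

An *optimizer* over $\mathcal K$ is any maximizer of $\langle\hat\Sigma,N\rangle$ on $\mathcal K$.

**Definition 2.1.** *Rounding fails* for a program if the supremum of $v^TNv/\|N\|$ over its optimizers tends to 0.

A leading unit eigenvector $\hat v$ satisfies $N\succeq\|N\|\hat v\hat v^T$. So failure implies $\langle\hat v,v\rangle\to0$, however ties are broken.

## 3 Main Results

### 3.1 Lower bounds for the leading eigenvector

**Theorem 3.1.** If $\lambda\le\sqrt\gamma$ and $k/\sqrt n\to\infty$, then rounding fails for the SDP $\mathcal L_2$. It also fails for the penalized program $\max_{N\in\mathcal D}\langle\hat\Sigma,N\rangle-\omega\|N\|_1$ with any deterministic $0\le\omega=o(n^{-1/2})$.

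By [dKNS20], the order $\sqrt n$ is optimal.

**Theorem 3.2.** In the Gaussian model, fix $\sigma,\varepsilon>0$. Rounding fails

- (a) for $\mathcal S_4^\sigma$, if $\lambda\le\sqrt\gamma$, $k/\sqrt n\to\infty$ and $k=o(n/\log n)$;
- (b) for $\mathcal L_D^\sigma$, if $\lambda\le\sqrt\gamma$ and $2\le D=o(k^2/n)$;
- (c) for $\mathcal L_D$ itself, if $\lambda<\sqrt\gamma$ and $k\ge\sqrt D\,n^{4/5+\varepsilon}$.

A small tolerance does not spoil a good relaxation, because it moves the objective by at most $\sigma\operatorname{tr}\hat\Sigma/p=\sigma+o(1)$. For example, let $\mathcal H$ be the convex hull of the matrices $zz^T$, where $z$ ranges over the possible spikes. For $k=o(n/\log n)$, a union bound gives $z^T\hat\Sigma z=1+\lambda\langle z,v\rangle^2+o(1)$ uniformly in $z$. Hence every optimizer over $\mathcal H^\sigma$ has $v^TNv\ge1-\sigma/\lambda-o(1)$.

### 3.2 Success above the threshold

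**Theorem 3.3.** In the Gaussian model, fix $\lambda>\sqrt\gamma$ and $\varepsilon>0$. Suppose $D\ge2$ and $D^{2/7}n^{5/7+\varepsilon}\le k=o(n/\log n)$. There is $c=c(\lambda,\gamma)>0$ such that w.h.p. every optimizer $N$ over $\mathcal L_D$ has the following properties.

1. Every leading unit eigenvector $\hat v$ of $N$ satisfies $\langle\hat v,v\rangle^2\ge c$.
2. $\langle\hat\Sigma,N\rangle\ge b_n+c\rho$.
3. If $\lambda<\gamma+2\sqrt\gamma$, then $\|N\|=O(k\log n/n)$, and so $\|N-vv^T\|\to1$.

Thus the threshold for rounding is exactly $\sqrt\gamma$ for the SDP when $n^{5/7+\varepsilon}\le k=o(n/\log n)$. The same is true for $\mathcal L_D$ when $\sqrt D\,n^{4/5+\varepsilon}\le k=o(n/\log n)$.

Part 2 bears on the question of higher thresholds. On pure noise the value is at most $\|\hat\Sigma_0\|\le b_n+n^{-1/2}$ w.h.p. Comparing the value with $b_n+n^{-1/2}$ therefore detects the spike, despite the integrality gap.

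## 4 Design of the Certificate and the Moments

### 4.1 The certificate

We treat constraints and penalties together. Let $\Phi$ be a deterministic, convex, lower semicontinuous function from symmetric $p\times p$ matrices to $[0,\infty]$. Consider the program
$$\max_{N\in\mathcal D}\ \langle\hat\Sigma,N\rangle-\Phi(N). \tag{4.1}$$
All we need is that, on pure noise, some nearly spectral solution has room around it.

**Condition 4.1.** We have $\Phi(I/p)\to0$, and there is a constant $\sigma>0$ with the following property. For every $\delta>0$, w.h.p. there is $N_\delta\in\mathcal D$ such that

- $\langle\hat\Sigma_0,N_\delta\rangle\ge b-\delta$, and
- $\Phi(N_\delta+Z)\le\delta$ for all symmetric traceless $Z$ with $\|Z\|\le\sigma/p$.

The matrices $N_\delta+Z$ need not be positive semidefinite.

Let $V_0$ and $N_0$ be the value and an optimizer of (4.1) with $\hat\Sigma_0$ in place of $\hat\Sigma$. Condition 4.1 and Fact 8.1 give $V_0\to b$. The point $I/p$ is strictly feasible for the constraint $N\succeq0$. By Lagrange duality there is $B\succeq0$ such that
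$$\langle\hat\Sigma_0+B,H\rangle-\Phi(H)\le V_0\quad\text{for every symmetric }H\text{ with }\operatorname{tr}H=1. \tag{4.2}$$
We choose $N_0$ and $B$ as measurable functions of $\Xi$, so they are independent of $(v,g)$.

We cannot compute $B$. The next two lemmas show that a coarse description of it is enough.

**Lemma 4.2.** Under Condition 4.1, $\|B-(bI-\hat\Sigma_0)\|_*=o(p)$.

**Lemma 4.3.** Assume Condition 4.1, $k\to\infty$ and $\lambda\le\sqrt\gamma$. There is a function $a(\eta)>0$ with $\eta/a(\eta)\to0$ as $\eta\downarrow0$ and the following property. For each fixed $\eta>0$, w.h.p. there is a unit vector $y$ such that
$$\hat\Sigma-\hat\Sigma_0+a(\eta)\,vv^T\preceq B+\eta\,yy^T.$$

**Theorem 4.4.** Under the hypotheses of Lemma 4.3, rounding fails for (4.1).

*Proof.* Let $V$ be the value of (4.1) and let $N$ be any optimizer. None of the events below depends on the choice of $N$.

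Since $\mathbb E\,vv^T=I/p$ and $\mathbb E[hh^T\mid\Xi]=\hat\Sigma_0/n$, we have
$$\mathbb E[(v^TN_0h)^2\mid\Xi]=\operatorname{tr}(N_0^2\hat\Sigma_0)/(pn)\le\|\hat\Sigma_0\|/(pn).$$
Evaluating (4.1) at $N_0$ and using (2.1) gives $V\ge V_0-O_P(1/p)$.

In the other direction, Lemma 4.3 and (4.2) give
$$V\le\langle\hat\Sigma_0+B,N\rangle-\Phi(N)+\eta\,y^TNy-a(\eta)\,v^TNv\le V_0+\eta\|N\|-a(\eta)\,v^TNv.$$
Therefore
$$\frac{v^TNv}{\|N\|}\le\frac{\eta}{a(\eta)}+\frac{O_P(1)}{a(\eta)\,p\|N\|}. \tag{4.3}$$

It remains to show that $p\|N\|\to\infty$. We have $\langle\hat\Sigma,N\rangle\ge V\ge b-o(1)$. Let $\nu$ be the Marchenko–Pastur law, and write $(\cdot)_+$ for the positive part of a matrix. For fixed $\delta>0$,
$$\begin{aligned}\langle\hat\Sigma,N\rangle&\le b-\delta+\|N\|\Big(\operatorname{tr}(\hat\Sigma_0-(b-\delta)I)_++\|\hat\Sigma-\hat\Sigma_0\|_*\Big)\\&\le b-\delta+p\|N\|\big(\delta\,\nu[b-\delta,b]+o(1)\big).\end{aligned}$$
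So $p\|N\|\ge(1-o(1))/\nu[b-\delta,b]$, which is arbitrarily large for small $\delta$. Now let $n\to\infty$ and then $\eta\downarrow0$ in (4.3). ∎

### 4.2 The moments

All our pseudo-moments come from actual distributions on the sphere $\|x\|^2=k$. So only (L) and (C) need to be checked. The use of a top eigenspace as a nearly spectral solution follows Montanari and Sen [MS16].

**Lemma 4.5.** Let $P$ project onto an $r$-dimensional subspace $F$, and let $w\perp F$ have $\|w\|\le1$. If
$$\|w\|_1+\sqrt p\,(D/r)^{1/4}\le\sqrt k,$$
then $ww^T+(1-\|w\|^2)P/r\in\mathcal L_D$.

*Proof.* Let $\xi,\xi'$ be independent uniform unit vectors in $F$, and put $x=\sqrt k\,(w+\sqrt{1-\|w\|^2}\,\xi)$. Then $\|x\|^2=k$, and $\mathbb E\,xx^T/k$ is the stated matrix.

The odd moments of $\xi$ vanish. For even $j\le D$,
$$\|\mathbb E\,\xi^{\otimes j}\|_F^2=\mathbb E\langle\xi,\xi'\rangle^j=\frac{(j-1)!!}{r(r+2)\cdots(r+j-2)}\le(D/r)^{j/2}.$$
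Cauchy–Schwarz gives $\|\mathbb E\,\xi^{\otimes j}\|_1\le(\sqrt p\,(D/r)^{1/4})^j$. Expanding the tensor power,
$$\|\mathbb E\,x^{\otimes d}\|_1\le k^{d/2}\big(\|w\|_1+\sqrt p\,(D/r)^{1/4}\big)^d\le k^d. \tag{4.4}$$
∎

**Lemma 4.6.** Fix $s\in(0,1)$, and let $P$ project onto a uniformly random subspace of dimension $r=\lceil sp\rceil$. If $k/\sqrt n\to\infty$ and $k=o(n/\log n)$, then w.h.p. some $N\in\mathcal S_4$ satisfies $N\succeq(1-o(1))P/r$.

## 5 Proof of Theorems 3.1, 3.2 and 3.3

*Proof of Theorem 3.1 and Theorem 3.2(a),(b).* By Theorem 4.4, it suffices to verify Condition 4.1. The uniform distribution on possible spikes shows that $I/p$ lies in all our feasible sets. Also $\omega\|I/p\|_1\to0$.

Given $\delta$, choose a small constant $s>0$ such that w.h.p. the top $r=\lceil sp\rceil$ eigenvalues of $\hat\Sigma_0$ exceed $b-\delta/2$. Let $P$ project onto their eigenvectors.

For Theorem 3.1, let $\Phi$ be the convex indicator of $\{H:\|H\|_1\le k\}$, or let $\Phi=\omega\|\cdot\|_1$. Take $N_\delta=P/r$ and $\sigma=1$. The condition holds because
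$$\|N_\delta+Z\|_1\le p^{3/2}\|N_\delta+Z\|=O(\sqrt p).$$

For Theorem 3.2, let $\Phi$ be the convex indicator of the symmetric matrices within spectral distance $\sigma/p$ of $\mathcal K$. We then need only some $N_\delta\in\mathcal K$ of value at least $b-\delta$. In (a), the range of $P$ is uniformly random, so Lemma 4.6 provides it. In (b), we have $r\ge Dp^2/k^2$, so Lemma 4.5 with $w=0$ provides it. ∎

In the remaining proofs we condition on $v$. Let $W$ be the compression of $\hat\Sigma$ to $v^\perp$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. It is a Wishart matrix without a spike, and interlacing gives $\lambda_j(\hat\Sigma)\ge\mu_j\ge\lambda_{j+1}(\hat\Sigma)$.

*Proof of Theorem 3.2(c).* We may assume $\varepsilon\le1/5$. Put $r=\lceil n^{2/5-\varepsilon}\rceil$ and $\delta=(r/n)^{2/3}$. For large $n$ we have $r\ge Dp^2/k^2$. Apply Lemma 4.5 with $w=0$ to the top $r$ eigenvectors of $\hat\Sigma$. By Fact 8.2, every optimizer satisfies
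$$\langle\hat\Sigma,N\rangle\ge\mu_r\ge b_n-C_1\delta. \tag{5.1}$$

Realize $\hat\Sigma$ as $T_\lambda S\,T_\lambda$, where $S$ is an unspiked Wishart matrix and $T_\lambda=(I+\lambda vv^T)^{1/2}$. Fix $\lambda'\in(\lambda,\sqrt\gamma)$. By Fact 8.3, $T_{\lambda'}S\,T_{\lambda'}\preceq(b_n+\delta)I$. Conjugating by $T_\lambda T_{\lambda'}^{-1}$ gives
$$\hat\Sigma\preceq(b_n+\delta)\Big(I-\frac{\lambda'-\lambda}{1+\lambda'}\,vv^T\Big).$$
With (5.1), this yields $v^TNv=O(\delta)$.

By Fact 8.2 there is $R=O(r)$ with $\lambda_{R+1}(\hat\Sigma)\le b_n-(2C_1+1)\delta$. Since $\lambda_1(\hat\Sigma)\le b_n+\delta$, inequality (5.1) forces at least half of the trace of $N$ onto the top $R$ eigenvectors of $\hat\Sigma$. Thus $\|N\|\ge1/(2R)$, and
$$v^TNv/\|N\|=O(r\delta)=O(n^{-5\varepsilon/3}).$$
∎

For Theorem 3.3, the idea is that the top eigenvector of $\hat\Sigma$ has a sparse component, while vectors near the bulk edge are fully dense. The $\ell_1$ budget therefore buys a larger eigenvalue in the first direction than in any of the others.

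*Proof of Theorem 3.3.* Let $A=\hat\Sigma-\mu_1I$, and let $\Gamma=\mu_1I-W\succeq0$ on $v^\perp$. Then $y^TAy=-y^T\Gamma y$ for $y\perp v$. Let $\Delta$ and $u$ be the top eigenvalue and unit eigenvector of $A$. By Fact 8.3, $\Delta$ tends to a positive constant and $\langle u,v\rangle^2\to\alpha\in(0,1)$.

*Step 1: the value.* Put
$$\kappa=\max\{z^TAz:\ \|z\|\le1,\ \|z\|_1\le\sqrt k\}.$$
The component of $u$ in $v^\perp$ has a uniform direction, and $\|v\|_1=o(\sqrt p)$. So Fact 8.4 gives $\|u\|_1^2=(2/\pi)(1-\alpha+o(1))p$. Taking $z=\sqrt k\,u/\|u\|_1$ yields
$$\kappa\ge(1-o(1))\Delta\tau_0,\qquad\text{where }\ \tau_0=\frac{\pi\rho}{2(1-\alpha)}. \tag{5.2}$$

Let $r=\lceil n^\varepsilon Dp^2/k^2\rceil$. The lower bound on $k$ gives $(r/n)^{2/3}=O(n^{-5\varepsilon/3}\rho)$. By Fact 8.2, both $\mu_1$ and $\mu_{r+1}$ equal $b_n+o(\rho)$.

Let $z$ attain $\kappa$. Choose an $r$-dimensional subspace $F\perp z$ inside the span of the top $r+1$ eigenvectors of $W$. Lemma 4.5 applies to $F$ and the vector $(1-n^{-\varepsilon/4})z$. Hence every optimizer satisfies
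$$\langle A,N\rangle\ge(1-o(1))\kappa-o(\rho)=(1-o(1))\kappa. \tag{5.3}$$
This proves part 2.

*Step 2: splitting the optimizer.* Write $\tau=\|N\|$. If $zz^T\preceq N$, then testing against the sign vector of $z$ gives
$$\|z\|_1^2\le\|N\|_1\le k. \tag{5.4}$$

Since $\langle A,N\rangle>0$, the matrix $N$ is not supported on $v^\perp$. So $t=\sqrt{v^TNv}$ is positive. Put $w=Nv/t$ and $N'=N-ww^T$. Then $N'\succeq0$ by Cauchy–Schwarz, $N'v=0$, and $\langle w,v\rangle=t$.

We have $\langle A,N\rangle=w^TAw-\langle\Gamma,N'\rangle$, and $w^TAw\le\kappa$ by (5.4). So (5.3) forces
$$w^TAw\ge(1-o(1))\kappa,\qquad\langle\Gamma,N'\rangle=o(\kappa). \tag{5.5}$$
It follows that $\tau\ge\|w\|^2\ge(1-o(1))\kappa/\Delta\ge(1-o(1))\tau_0$, and that $\langle\Gamma,N'\rangle=o(\tau)$.

*Step 3: $\|N'\|\le(1-\alpha/2)\tau$.* Suppose not, and let $y\perp v$ be a leading unit eigenvector of $N'$. Then $y^T\Gamma y=o(1)$, so Lemma 8.5 gives $\|y\|_1^2\ge(2/\pi-o(1))p$. Since $\|N'\|\,yy^T\preceq N$, inequality (5.4) gives
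$$\|N'\|\le(\pi/2+o(1))\rho\le(1-\alpha+o(1))\tau.$$
This is a contradiction.

*Step 4: $t\ge\zeta\|w\|$ for a constant $\zeta=\zeta(\lambda,\gamma)\in(0,1/2)$.* Write $w=tv+y$ with $y\perp v$. For a constant $C\ge3\|A\|$,
$$0<w^TAw=t^2v^TAv+2t\,v^TAy-y^T\Gamma y\le Ct\|w\|-y^T\Gamma y. \tag{5.6}$$

Suppose $t<\zeta\|w\|$. Then $\|y\|^2\ge\frac34\|w\|^2$ and $y^T\Gamma y\le2C\zeta\|y\|^2$. For small $\zeta$, Lemma 8.5 gives $\|y\|_1\ge\frac23\sqrt p\,\|y\|$. But $\|y\|_1\le\|w\|_1+t\sqrt k\le2\sqrt k$, so $\|w\|^2\le12\rho$. Now (5.6) gives $w^TAw\le12C\zeta\rho$. For small $\zeta$ this contradicts (5.2) and (5.5).

*Step 5: conclusion.* We have $\tau=\langle w,\hat v\rangle^2+\hat v^TN'\hat v$. By Step 3, $\|w\|^2\ge\langle w,\hat v\rangle^2\ge\alpha\tau/2$. By Step 4, $t^2\ge\zeta^2\alpha\tau/2$. Since $\tau\langle\hat v,v\rangle=v^TN\hat v=t\langle w,\hat v\rangle$, we get
$$\langle\hat v,v\rangle^2\ge\zeta^2\alpha^2/4.$$
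This proves part 1.

For part 3, note that $v^TAv\to1+\lambda-b<0$. The vector $q=Av-(v^TAv)v$ has bounded norm and a uniform direction in $v^\perp$. By Fact 8.4,
$$|v^TAy|=|\langle q,w\rangle|\le\|q\|_\infty\sqrt k=O(\sqrt{\rho\log p}).$$
The equality in (5.6) then forces $t=O(\sqrt{\rho\log p})$. Hence $\tau=O(t^2)=O(\rho\log p)$. ∎

## 6 Analysis of the multiplier $B$

*Proof of Lemma 4.2.* Let $Y=\hat\Sigma_0+B$, and let $\theta$ be a median eigenvalue of $Y$. Let $P_+$ and $P_-$ project onto its top and bottom $\lfloor p/2\rfloor$ eigenvectors. The matrix $Z=\sigma(P_+-P_-)/p$ is traceless and has norm $\sigma/p$.

Apply (4.2) to $H=N_\delta+Z$, and use $\langle Y,N_\delta\rangle\ge\langle\hat\Sigma_0,N_\delta\rangle\ge b-\delta$. This gives
$$\frac\sigma p\|Y-\theta I\|_*=\langle Y,Z\rangle\le V_0+\delta-(b-\delta)=2\delta+o(1).$$
As $\delta$ is arbitrary, $\|Y-\theta I\|_*=o(p)$.

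Taking $H=I/p$ in (4.2) now gives $\theta\le b+o(1)$. Since $Y\succeq\hat\Sigma_0$, for every $\delta>0$ a constant fraction of the eigenvalues of $Y$ exceed $b-\delta$. Thus $\theta\ge b-o(1)$, and $\|Y-bI\|_*=o(p)$. ∎

The next proof is the usual $2\times2$ calculation for outliers of low-rank perturbations (see [BGN11]), with $B$ in the role of $bI-\hat\Sigma_0$.

*Proof of Lemma 4.3.* Define
$$m(\eta)=\int\frac{d\nu(x)}{b+\eta-x},\qquad \tilde m(\eta)=\gamma\int\frac{x\,d\nu(x)}{b+\eta-x},\qquad a(\eta)=\frac1{m(\eta)}-\frac1{m(0)}.$$
Near $b$, the density of $\nu$ is of order $\sqrt{b-x}$. So $(m(0)-m(\eta))/\eta\to\int(b-x)^{-2}d\nu=\infty$, and $\eta/a(\eta)\to0$. Now fix $\eta$ and abbreviate these three quantities to $m,\tilde m,a$.

Let $G=(B+\eta I)^{-1}$ and $G_0=((b+\eta)I-\hat\Sigma_0)^{-1}$. W.h.p. both have norm at most $2/\eta$. The resolvent identity and Lemma 4.2 give $\|G-G_0\|_*=o(p)$. Hence
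$$\operatorname{tr}G/p\to m,\qquad\operatorname{tr}(G\hat\Sigma_0)/n\to\tilde m.$$

Condition on $\Xi$, which fixes $G$.

- The form $v^TGv$ has mean $\operatorname{tr}G/p$. Its diagonal part averages $k$ bounded numbers sampled without replacement, so it has variance $O(1/k)$. Its off-diagonal part has variance at most $2\|G\|_F^2/p^2=O(1/p)$.
- The form $h^TGh=g^T\Xi^TG\Xi g/n^2$ has mean $\operatorname{tr}(G\hat\Sigma_0)/n$ and variance $O(\|\Xi^TG\Xi\|_F^2/n^4)=O(1/n)$.
- The cross term satisfies $\mathbb E(v^TGh)^2=\mathbb E\|Gh\|^2/p=O(1/p)$.

With $U=[v,h]$, we conclude that $U^TGU\to\operatorname{diag}(m,\tilde m)$. By (2.1),
$$E:=\hat\Sigma-\hat\Sigma_0+a\,vv^T=UKU^T,\qquad K=\begin{pmatrix}\lambda\|g\|^2/n+a&\sqrt\lambda\\ \sqrt\lambda&0\end{pmatrix}.$$
The nonzero eigenvalues of $G^{1/2}EG^{1/2}$ are those of $KU^TGU$. The characteristic polynomial of the latter tends to
$$\chi(z)=z^2-(\lambda+a)m\,z-\lambda m\tilde m.$$

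By Fact 8.1, $\tilde m<\sqrt\gamma$. Hence $\lambda(1+\tilde m)<\gamma+\sqrt\gamma=1/m(0)$, and
$$\chi(1)=1-m\big(a+\lambda(1+\tilde m)\big)>0.$$
Since $\chi(0)\le0$, both roots are less than 1. So w.h.p. $G^{1/2}EG^{1/2}\preceq I$, that is, $E-B\preceq\eta I$.

Finally, $\det K\le0$, so $E$ has at most one positive eigenvalue. The same holds for $E-B\preceq E$. Taking $y$ to be the top eigenvector of $E-B$ gives $E-B\preceq\eta\,yy^T$. ∎

## 7 Analysis of the degree-4 moments

The measures $\pi_1$ and $\pi_2$ below play the roles of the moments $Q$ and $P$ in [MW15]. We make the constraints exact by adding a small amount of further mass, so positivity never has to be checked.

*Proof of Lemma 4.6.* For a finite measure $\pi$ on the sphere $\|x\|^2=k$, define its *defect* by
$$\operatorname{Def}(\pi)_{ij}=\int(x_i^3-x_i)x_j\,d\pi.$$
Constraint (C) says that the defect vanishes. By Fact 8.4, we may assume $P_{ii}\ge s/2$ for all $i$, and $|P_{ij}|=O(\sqrt{\log p/p})$ for $i\ne j$. Constants may depend on $s$.

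*Step 1: approximate moments.* Let $\pi_1$ be the uniform probability measure on the sphere within the range of $P$. Then
$$\operatorname{Def}(\pi_1)_{ij}=-a_iP_{ij},\qquad a_i=\frac kr-\frac{3k^2P_{ii}}{r(r+2)}=(1-o(1))\frac kr.$$
By (4.4), its moments of orders $d=2,4$ have $\ell_1$ norm $o(k^d)$.

Let $\pi_2$ give mass $w_i=a_i/(k^2P_{ii})=O(1/(kp))$ to the point $z_i=\sqrt{k/P_{ii}}\,Pe_i$, for each $i$. Its total mass is $O(1/k)$. In $\int x_l^3x_j\,d\pi_2$, the point $z_l$ contributes exactly $a_lP_{lj}$. Therefore $R:=\operatorname{Def}(\pi_1+\pi_2)$ equals $R'-R''$, where
$$R'_{lj}=\sum_{i\ne l}\frac{a_i}{P_{ii}^3}P_{li}^3P_{ij},\qquad R''=\int xx^Td\pi_2=P\operatorname{diag}\Big(\frac{a_i}{kP_{ii}^2}\Big)P.$$

We bound these matrices as follows.

- Since $\|R''\|=O(1/p)$, each row and column of $R''$ has $\ell_1$ norm $O(p^{-1/2})$.
- Row $l$ of $R'$ has Euclidean norm at most $O(\rho)(\sum_{i\ne l}P_{li}^6)^{1/2}=O(\rho\log p/p)$. So its $\ell_1$ norm is $O(\rho\log p/\sqrt p)$.
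- Column $j$ of $R'$ has $\ell_1$ norm at most $O(\rho)\sum_i|P_{ij}|\sum_{l\ne i}|P_{li}|^3=O(\rho\sqrt{\log p})$.

Put $d_i=\sum_j(|R_{ij}|+|R_{ji}|)$. By the assumptions on $k$, there is a positive $\epsilon=o(1)$ with
$$\sum_id_i\le\epsilon k,\qquad\max_id_i\le\epsilon.$$

The second moment of $\pi_2$ has $\ell_1$ norm $O(\sqrt p)$. Its fourth moment $T$ satisfies
$$\|T\|_F^2=\sum_{i,j}w_iw_j\langle z_i,z_j\rangle^4=O(k^2/p^2)\sum_{i,j}P_{ij}^4=O(k^2/p).$$
So $\|T\|_1\le p^2\|T\|_F=O(kp^{3/2})=o(k^4)$.

*Step 2: off-diagonal entries.* A unit mass at $\sqrt{k/5}\,(2e_i\pm e_j)$ changes the pair $(\operatorname{Def}_{ij},\operatorname{Def}_{ji})$ by
$$\pm\tfrac{2k^2}{25}\,(4-5/k,\ 1-5/k).$$
It changes the entries $(i,i)$ and $(j,j)$ by $O(k^2)$, and no others. Exchanging $i$ and $j$ swaps the two coordinates of the pair.

These four points therefore cancel $(R_{ij},R_{ji})$ with total mass $O((|R_{ij}|+|R_{ji}|)/k^2)$. Do this for all pairs, which takes mass $O(\epsilon/k)$. The remaining defect is diagonal, and its $i$-th entry has absolute value at most $Cd_i$ for a constant $C$.

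*Step 3: diagonal entries.* Let $q_i=d_i/(4\epsilon)+q_0$, with $q_0\in[0,\rho]$ chosen so that $\sum_iq_i=k$. Then $q_i\le1/2$.

Add mass $8C\epsilon$ spread uniformly over the points $(\pm\sqrt{q_1},\dots,\pm\sqrt{q_p})$. Its defect is diagonal, with entries $-8C\epsilon\,q_i(1-q_i)\le-Cd_i$. The total defect is now $-\operatorname{diag}(f_i)$, where $f_i\ge0$ and $\sum_if_i=O(\epsilon k)$. Mass $f_i/(k^2-k)$ at each point $\sqrt k\,e_i$ cancels it.

Steps 2 and 3 add total mass $O(\epsilon)$. Per unit mass, their second and fourth moments have $\ell_1$ norms $O(k)$ and $O(k^2)$. After normalization we have a probability measure that satisfies (C) and (L), and in which $\pi_1$ has weight $1-o(1)$. ∎

## 8 Toolbox

**Fact 8.1** (see [BS10]). The empirical spectral distribution of $\hat\Sigma_0$ converges to the Marchenko–Pastur law $\nu$, and $\|\hat\Sigma_0\|\to b$. Near its right edge $b$, the law $\nu$ has density of order $\sqrt{b-x}$. Moreover,
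$$\int\frac{d\nu(x)}{b-x}=\frac1{\gamma+\sqrt\gamma},\qquad\gamma\int\frac{x\,d\nu(x)}{b-x}=\sqrt\gamma.$$

**Fact 8.2** (eigenvalue rigidity [BEK+14]). In the Gaussian model, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\hat\Sigma_0$ or of $W$. There are $c_1,C_1>0$, depending only on $\gamma$, such that the following holds w.h.p. for each fixed $\varepsilon>0$. We have $\mu_1\le b_n+n^{-2/3+\varepsilon}$, and
$$c_1(j/n)^{2/3}\le b_n-\mu_j\le C_1(j/n)^{2/3}\qquad\text{for }n^\varepsilon\le j\le c_1n.$$

**Fact 8.3** ([BKYY16, Theorems 2.3 and 2.11]). Consider the Gaussian model. If $\lambda<\sqrt\gamma$, then for each $\varepsilon>0$, w.h.p. $\|\hat\Sigma\|\le b_n+n^{-2/3+\varepsilon}$. If $\lambda>\sqrt\gamma$, and $u$ is the top unit eigenvector of $\hat\Sigma$, then
$$\|\hat\Sigma\|\to(1+\lambda)(1+\gamma/\lambda)>b,\qquad\langle u,v\rangle^2\to\alpha=\frac{1-\gamma/\lambda^2}{1+\gamma/\lambda}.$$

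**Fact 8.4** (concentration on the sphere and Milman's form of Dvoretzky's theorem; see [MS86]). The following hold w.h.p.

1. A uniform unit vector $y\in v^\perp$ has $\|y\|_1=(\sqrt{2/\pi}+o(1))\sqrt p$ and $\|y\|_\infty=O(\sqrt{\log p/p})$.
2. The projector $P$ onto a uniform $r$-dimensional subspace of $\mathbb R^p$ differs from $(r/p)I$ by $O(\sqrt{\log p/p})$ in every entry.
3. For each $\beta>0$ and each small enough $s>0$, all $y$ in a uniform $\lceil sp\rceil$-dimensional subspace of $v^\perp$ satisfy $\|y\|_1\ge(\sqrt{2/\pi}-\beta)\sqrt p\,\|y\|$.

**Lemma 8.5.** In the Gaussian model, let $\Gamma=\mu_1I-W$. For each $\beta>0$ there is $\delta>0$ such that w.h.p. every $y\perp v$ with $y^T\Gamma y\le\delta\|y\|^2$ satisfies $\|y\|_1\ge(\sqrt{2/\pi}-\beta)\sqrt p\,\|y\|$.

*Proof.* For small $s$, the top $\lceil sp\rceil$ eigenvectors of $W$ span a uniform subspace $F$ of $v^\perp$. Apply Fact 8.4(3) to $F$ with $\beta/2$. By Fact 8.1, $\Gamma\succeq c_sI$ on $v^\perp\cap F^\perp$ for a constant $c_s>0$.

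Write a unit vector $y$ as $y_1+y_2$, with $y_1\in F$ and $y_2\perp F$. Then $\|y_2\|^2\le\delta/c_s$, and
$$\|y\|_1/\sqrt p\ge(\sqrt{2/\pi}-\beta/2)\|y_1\|-\|y_2\|.$$
Now take $\delta$ small. ∎

## 9 Conclusions and future directions

Once $k\gg\sqrt n$, the leading eigenvector of the SDP solution gives no correlation with the spike where ordinary PCA gives none. For $k\ge n^{5/7+\varepsilon}$ in the statistically feasible range, it does give correlation as soon as PCA does, well before the solution approaches $vv^T$.

Two gaps remain. The first is to remove the tolerance in Theorem 3.2(a). Our certificate uses the multiplier of the constraint $N\succeq0$, and in $\mathcal S_4$ that constraint is implied by a larger one. The second is to extend Theorem 3.3 down to $k\gg\sqrt n$, and to $\mathcal S_4$. Our proof needs the gain $k/p$ from the outlier to dominate the loss $(p/k^2)^{2/3}$ at the spectral edge, and this stops at $k=n^{5/7}$.

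Our lower bounds concern one rounding rule. It would be interesting to treat nonlinear rules as well, such as thresholding the entries of $\hat v$.
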